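# HOW MANY BITS DOES A BLOCK INDEX NEED? SUB-CENTROIDS ARE OPTIMAL UP TO A SHARP BLOCK-SIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block-sparse attention uses a small index to decide which key blocks to read. Many indices have been proposed and compared at equal storage, but the best possible one has not been identified. We determine the optimal storage, with its leading constant, for retrieving a noisy needle among Gaussian keys. Let blocks hold $b$ keys in dimension $d$, let the query have correlation $\rho$ with the needle, and let a fraction $f\to0$ of the blocks be read. Recall $r$ then costs

$$(r+o(1))\,\min\left\{\frac{\log(1/f)+(1-\rho^2)\log_+(b/d)}{\rho^2},\ \frac{\log(1/f)}{\rho^4}\right\}$$

nats per token. We prove this for $f=d^{-o(1)}$ and block sizes almost up to $d^2$, and for $f=e^{-o(d)}$ when $b\le d/\sqrt f$. Coarsely quantized, count-weighted sub-centroids attain the first term, and a quantized second moment attains the second. The two cross at $b=d f^{-1/\rho^2}$. The lower bound covers every encoder and selector, including those that treat all blocks jointly. It rests on a new entropy inequality: for 1-subgaussian measures, Gaussian noise contracts relative entropy by $\rho^4$ rather than the classical $\rho^2$.

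## 1 INTRODUCTION

A block-sparse decoder keeps its whole key-value cache but reads only a few contiguous blocks for each query. It chooses them by scanning an index, so the size of that index limits the achievable savings. Existing indices store a block mean (Lu et al., 2025), a bounding box (Tang et al., 2024), covariance factors (Tian et al., 2026), or a low-rank factorization (Hwang, 2026).

SubCenSA (Anonymous, 2027) instead stores several count-weighted sub-centroids per block. Its authors prove that this estimates block mass at least as tightly as a single mean. They also set up equal-storage comparisons with covariance and spectral indices, and they report lower accuracy for larger blocks at a matched number of centroids per token. Their work raises three questions. Could some other summary do better with the same bits? How many sub-centroids should a block have? Is there an unavoidable price for large blocks?

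We answer these questions asymptotically in a Gaussian model of needle retrieval. Pooling up to about $d$ keys is free to leading order. Beyond that, each factor of $e$ in block size costs $\rho^{-2}-1$ nats per indexed token, and about $b/d$ sub-centroids attain this cost. The increase stops at a sharp threshold, where second moments become optimal. No hybrid or learned index improves on the better of the two.

The paper makes three contributions. (1) **The optimal index rate.** We prove matching bounds over all indices and locate the transition between first- and second-order summaries. (2) **Explicit optimal indices.** Both constructions run in polynomial time, and they can beat every token-by-token code by an unbounded factor. (3) **A second-order entropy contraction.** We prove a dimension-free inequality for subgaussian measures and extend its argument to the posterior law of a key given an arbitrary index.

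## 2 Background and Related Work

**Retrieval model.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. The cache holds $T=Nb$ independent keys $k_{j,i}\sim\gamma$, where $j\le N$ is the block and $i\le b$ is the position in it. A pair $(j^\star,i^\star)$ is drawn uniformly. The query is

$$q=\rho\,k_{j^\star,i^\star}+\sqrt{1-\rho^2}\,z,\qquad z\sim\gamma .$$

A selector reads $m\ge1$ blocks, and its *recall* is the probability that it reads block $j^\star$.

With logits $\langle q,k\rangle/\sqrt d$, the needle has mass $e^{(\rho+o_P(1))\sqrt d}$ and the other keys have total mass $O_P(T)$. So when $\log T=o(\sqrt d)$, recall equals the expected retained attention mass up to $o(1)$.

**Indices and their rate.** An index of *rate* $R$ is a function $W$ of all the keys that takes at most $e^{RT}$ values. The selector is any function of $(W,q)$. The two may share randomness and use unlimited computation. Let $R^\star$ be the least rate that allows recall $r$. Logarithms are natural, and we write

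$$t=\rho^2,\qquad f=m/N,\qquad \beta=\log(1/f),\qquad \ell=\log_+(b/d)=\max\{0,\log(b/d)\}.$$

**Entropy notation.** Put $D(\nu)=\mathrm{KL}(\nu\|\gamma)$. For $X\sim\nu$ and an independent $Z\sim\gamma$, let $Y=\rho X+\sqrt{1-t}\,Z$, and call its law $P\nu$. On functions, $Pg(x)=\mathbb E\,g(\rho x+\sqrt{1-t}\,Z)$. If $\nu$ has density $\varphi$ with respect to $\gamma$, then $P\nu$ has density $P\varphi$. The classical contraction is $D(P\nu)\le tD(\nu)$. For this and the other standard Gaussian inequalities used below, see Bakry et al. (2014).

**Relation to prior work.** The closest model is that of Iscen et al. (2018), who test whether a query is correlated with some member of a group using a real-valued "memory vector". They analyze particular constructions, without a lower bound over all summaries.

For exact queries, optimal space is known from the theory of Bloom filters (Carter et al., 1978; Guo & Li, 2026). For a single stored vector, the problem is one of testing under a rate constraint (Ahlswede & Csiszár, 1986; Ingber et al., 2015). These two cases account for the term $\beta/\rho^2$. Distance-sensitive Bloom filters (Kirsch & Mitzenmacher, 2006; Goswami et al., 2017) handle noisy queries to worst-case sets, with bounds up to constant factors.

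Recent space bounds for attention concern approximating its output (Liberty et al., 2026; Chen et al., 2026). Zhang & Chen (2026) compare key quantization with pooling empirically. To our knowledge, the $\log(b/d)$ term, the threshold, and the optimality of sub-centroids are new.

## 3 Method: Rate-Optimal Block Indices

### 3.1 Low-Rate Sub-Centroids and Second Moments

Let $d'=\lfloor d/2\rfloor$. Write $x'$ and $x''$ for the first and last $d'$ coordinates of $x$. Fix a large constant $M$, and let $e_M\sim\sqrt{2\log M}$ be the expected maximum of $M$ independent standard normals.

**Quantizer.** We use a greedy sparse regression code in the style of Venkataramanan et al. (2014). At each of $n$ steps, take $M$ shared standard Gaussian vectors and record which has the largest inner product with the input $x$. Let $\mathrm{Quant}_n(x)$ be the sum of the chosen vectors divided by $\sqrt n$. It costs $n\log M$ nats.

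**Sub-centroid index.** The parameters are integers $g,c$ and a scale $\lambda$. Take $g$ disjoint windows of $M$ coordinates in the first half. Label each key by the position of its maximum in each window. This splits a block into $K_c=M^g$ subclusters.

For a label $\alpha$, let $n_\alpha$ be its count and $w_\alpha\in\{0,1\}^{d'}$ the indicator of its $g$ positions. Let $s_\alpha$ be the sum of $k''$ over its keys. Store all counts, and store $u_\alpha=\mathrm{Quant}_{cn_\alpha}(s_\alpha)$ for each non-empty subcluster. The unit sub-centroids and the block score are

$$z_\alpha=\frac{\big(w_\alpha,\ \sqrt c\,u_\alpha/|u_\alpha|\big)}{\sqrt{g+c}},\qquad \widehat L_1(q)=\log\sum_\alpha n_\alpha e^{\lambda\langle z_\alpha,q\rangle}. \tag{1}$$

This is the count-weighted score of SubCenSA, with a different clustering rule and much lower precision.

**Second-moment index.** Store $U=\mathrm{Quant}_{cb}(S)$, where $S=\sum_i k_i'k_i''^{\top}$ is viewed as a vector. The block score is

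$$\widehat L_2(q)=q'^{\top}Uq''\,/\,|U^\top q'|. \tag{2}$$

With either index, the selector reads the $m$ blocks with the highest scores.

### 3.2 The Optimal Rate

**Theorem 1 (Optimal index rate).** *Fix $\rho,r\in(0,1)$. Let $d\to\infty$, with $b,N,m$ depending on $d$ and $\beta\to\infty$. Assume one of the following.*

- *Regime I: $\beta=o(\log d)$ and $b\beta=o(d^2)$.*
- *Regime II: $\beta=o(d)$ and $b\le d/\sqrt f$.*

*Then*

$$R^\star=(r+o(1))\min\left\{\frac{\beta+(1-\rho^2)\ell}{\rho^2},\ \frac{\beta}{\rho^4}\right\}. \tag{3}$$

*For every $\varepsilon>0$, rate $(1+\varepsilon)R^\star$ is attained by index (1) when $b\le df^{-1/\rho^2}$, and by index (2) otherwise.*

Regime I contains both sides of the threshold. Regime II allows far smaller read fractions, such as a fixed number of blocks out of a context superpolynomial in $d$. The factor $r$ arises from leaving a fraction $1-r$ of the blocks unindexed. Appendix A proves the upper bound, and Appendices B–E prove the lower bound.

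Call an index *tokenwise* if it stores, for each key, a separate code that depends only on that key and the shared randomness. Per-key hashes and quantizers with fixed codebooks are examples.

**Proposition 2 (Tokenwise codes).** *If $\beta\to\infty$, every tokenwise index with recall $r$ has rate at least $(r-o(1))(\beta+\log b)/\rho^2$.*

### 3.3 Second-Order Entropy Contraction

The classical contraction gives only $R^\star\ge(r-o(1))\beta/\rho^2$. It is tight for shifted Gaussians. But a sample of $b\gg d$ keys is not noticeably shifted in any direction, so one expects a stronger contraction. Define

$$\Lambda(\nu)=\sup_{a\in\mathbb R^d}\Big\{\log\mathbb E_\nu e^{\langle a,X\rangle}-\tfrac12|a|^2\Big\}.$$

**Theorem 3 (Second-order contraction).** *In every dimension and for every probability measure $\nu$,*

$$D(P\nu)\le\rho^4D(\nu)+\rho^2(1-\rho^2)\Lambda(\nu).$$

*In particular, $D(P\nu)\le\rho^4D(\nu)$ if $\nu$ is 1-subgaussian, that is, if $\Lambda(\nu)=0$.*

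The measures $N(0,1-\varepsilon)$ with $\varepsilon\to0$ show that $\rho^4$ is optimal. Fathi et al. (2016) obtained the corresponding factor-two improvement of the log-Sobolev inequality for centered measures with Poincaré constant one. Theorem 3 needs no spectral gap. Its proof splits $\nu$ into pieces that have one, using the convex-envelope method of Geng & Nair (2014) and Anantharam et al. (2013). Eldan et al. (2020) relate the log-Sobolev deficit to mixtures in a different way.

Theorem 3 alone does not give Theorem 1, because an index can create many rare shifts, one for each sub-centroid. We therefore study the means of the pieces. If the rate is below the first term of (3), we show that the query can predict those means only within a subspace of dimension much smaller than $b/d$. This step resembles the argument of Arora et al. (2010) that small-set expansion limits the number of large eigenvalues. In such a subspace the block looks Gaussian, so the means contribute nothing and the $\rho^4$ contraction applies.

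## 4 Equal-Storage Comparison

Table 1 summarizes Regime I.

Table 1: Leading-order nats per indexed token.

| Index | Rate | Optimal when |
|---|---|---|
| Any tokenwise code | at least $(\beta+\log b)/\rho^2$ | only if $\log b=o(\beta)$ |
| Sub-centroids, Eq. (1) | $(\beta+(1-\rho^2)\ell)/\rho^2$ | $b\le df^{-1/\rho^2}$ |
| Second moment, Eq. (2), for $b\ge d$ | $\beta/\rho^4$ | $b\ge df^{-1/\rho^2}$ |

At $b=d$, tokenwise codes lose a factor of order at least $\log d/\beta$, which is unbounded. The optimal sub-centroid index uses $K_c=\max\{1,b/d\}\,f^{-o(1)}$ sub-centroids, with $o(1)$ bits per coordinate on average. In this model, then, many coarse sub-centroids are an optimal way to spend the bits.

## 5 Conclusions

For sparse retrieval from Gaussian keys, the optimal block index has two phases. Sub-centroids are optimal up to block size $df^{-1/\rho^2}$, and second moments are optimal from there until $b$ approaches $d^2$.

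**Limitations and future work.** The results are asymptotic and assume independent Gaussian keys, one head, and one round of selection. They do not show that a deployed FP16 index is optimal, and we report no experiments. We have not determined the rate outside Regimes I and II. In particular, the case where $f$ is polynomially small in $d$ and $b>d/\sqrt f$ is not settled here.

## A Construction Guarantees

By passing to subsequences, we may assume throughout the proof of Theorem 1 that $\ell/\beta\to\kappa\in[0,\infty]$. The claim becomes $R^\star/\beta\to rJ_0$, where

$$J_0=\min\{(1+(1-t)\kappa)/t,\ 1/t^2\}.$$

Fix a small $\varepsilon>0$ and choose $M$ with $e_M^2\ge2(1-\varepsilon)\log M$. We will find a score threshold that the needle's block exceeds with probability $1-o(1)$, and that any other block exceeds with probability $o(f)$. By Markov's inequality, fewer than $m$ other blocks then exceed it with probability $1-o(1)$. Since $N\to\infty$, indexing only a fraction $r+\varepsilon$ of the blocks gives recall at least $r$ and scales the rate by $r+\varepsilon$.

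**The quantizer.** Each choice depends only on the components along $x$. The components orthogonal to $x$ therefore remain Gaussian. Adding and subtracting an independent normal along $x$ gives

$$\mathrm{Quant}_n(x)=\Gamma+\zeta\,x/|x|. \tag{4}$$

Conditionally on the keys and the query, $\Gamma$ is standard Gaussian, and $\zeta$ has mean $\sqrt n\,e_M$ and variance at most 2.

**Sub-centroids, for $\kappa<\infty$.** Put $\omega=\min\{\beta,\sqrt{d/\beta}\}\to\infty$. Let $g\ge0$ be least with $b/M^g\le d/(\beta\omega)$. Then $\log K_c=\ell+o(\beta)$, and eventually $K_c\le b$ and $gM\le d'$. Let $c$ be least with

$$(1-\varepsilon)^3\,t\,(g+c)\log M\ge(1+\varepsilon)(\beta+\ell),$$

and set $\lambda=(1-\varepsilon)\rho e_M\sqrt{g+c}$. Then $c=\Theta(\beta)$ and $\lambda^2/2\ge(1+\varepsilon)(\beta+\ell)$. The count vector takes at most $2^{b+K_c}\le4^b$ values. The rate is therefore

$$c\log M+O(1)=(\beta+\ell)/t-\ell+O(\varepsilon\beta).$$

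Let $\alpha$ be the needle's label and $n=n_\alpha$. Labels are uniform and independent, so $\mathbb En\le1+b/K_c$ and $n\beta=o_P(d)$. Also $n\ge b/(K_c\beta)$ with probability at least $1-1/\beta$, because smaller subclusters hold at most $b/\beta$ keys in total.

The second halves of the keys are independent of the labels. Hence

$$|s_\alpha|=(1+o_P(1))\sqrt{nd'},\qquad\langle s_\alpha,q''\rangle=\rho d'+O_P(\sqrt{nd}).$$

By (4), $|u_\alpha|=(1+o_P(1))\sqrt{d'}$ and $\langle u_\alpha,q''\rangle/|u_\alpha|=(1+o_P(1))\rho e_M\sqrt c$. In the first half, $\langle w_\alpha,q'\rangle=\rho ge_M+O_P(\sqrt g)$. Together these give $\langle z_\alpha,q\rangle=(1+o_P(1))\rho e_M\sqrt{g+c}$. So with probability $1-o(1)$, the needle's block has

$$e^{\widehat L_1}\ge be^{\lambda^2}/(K_c\beta).$$

For any other block, $q\sim\gamma$ is independent of its index, so $\mathbb Ee^{\widehat L_1}=be^{\lambda^2/2}$. That block reaches the threshold with probability at most $K_c\beta e^{-\lambda^2/2}=o(f)$.

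**Second moment, for $d\le b=o(d^2/\beta)$.** Let $c$ be least with $(1-\varepsilon)^3t^2c\log M\ge(1+\varepsilon)\beta$. The rate is $\beta/t^2+O(\varepsilon\beta)$.

Given the first halves, the columns of $S$ are i.i.d. Gaussian, so $\|S\|_F=(1+o_P(1))\sqrt b\,d'$. In the needle's block, separating the needle from the other keys gives

$$q'^\top Sq''=(t+o_P(1))d'^2+O_P(\sqrt b\,d),\qquad|S^\top q'|=O_P(d^{3/2}+\sqrt b\,d).$$

In (4) we have $\zeta=(1+o_P(1))e_M\sqrt{cb}=o_P(d)$. We also have $q'^\top\Gamma q''=O_P(d)$ and $|\Gamma^\top q'|=(1+o_P(1))d'$. Therefore $\widehat L_2=(1+o_P(1))\,te_M\sqrt c$.

For any other block, $\widehat L_2$ is exactly standard normal. It exceeds $(1-\varepsilon)te_M\sqrt c$ with probability at most $e^{-(1+\varepsilon)\beta}=o(f)$. Letting $\varepsilon\to0$ proves the upper bound in Theorem 1. □

## B From an Index to a Posterior Measure

### B.1 Standing Facts

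Every density $\psi$ with respect to a probability measure satisfies $\int\psi(\log\psi)_-\le1$. We also use the Donsker–Varadhan inequality,

$$\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu g-\log\mathbb E_\nu e^g.$$

With linear $g$, it shows that $D(\mu)\ge|\bar\mu|^2/2$, where $\bar\mu$ is the mean of $\mu$.

**Lemma 4.** *The following hold for every $\rho\in(0,1)$.*

*(i) If $\nu=\varphi\gamma$ and $L=\log P\varphi(Y)$, then $\mathbb E(L-\mathbb E[L|X])^2\le2D(\nu)$.*

*(ii) Fix $x\ge0$ and $u>tx$. As $B\to\infty$, $\int_{\{Pg>e^{uB}\}}Pg\,d\gamma\to0$, uniformly over all $g$ with $0\le g\le e^{xB}$ and $\int g\,d\gamma\le1$.*

*Proof.* (i) The Gaussian Poincaré inequality in $Z$ bounds the left side by $(1-t)\,\mathbb E|\nabla\log P\varphi(Y)|^2$. Differentiating the Gaussian kernel gives

$$\nabla\log P\varphi(y)=\frac{\rho}{1-t}\,\Delta(y),\qquad\Delta(y)=\mathbb E[X-\rho y\mid Y=y].$$

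The divergence of the law of $X$ given $Y=y$ from $N(\rho y,(1-t)I)$ is at least $|\Delta(y)|^2/(2(1-t))$. Its average is $D(\nu)-D(P\nu)$. This gives the bound $2tD(\nu)$.

(ii) Hypercontractivity gives $\|Pg\|_{1+s}\le\|g\|_{1+ts}\le e^{xBts/(1+ts)}$. So the integral is at most

$$\exp\Big(sB\Big[tx\,\frac{1+s}{1+ts}-u\Big]\Big),$$

which tends to zero for small fixed $s>0$. □

### B.2 Typical Blocks

If $\kappa=0$, call every block typical. Otherwise the definition depends on the regime.

*Regime I.* Put $L_0=\lfloor\min\{d,e^{\beta^2}\}\rfloor$ and $n_0=\lfloor b/(d\beta^3)\rfloor$. Let $\mathcal U$ consist of the unions of at most $L_0$ half-spaces whose normals span at most $n_0$ dimensions.

Membership in such a set is determined by $L_0$ inequalities of degree two in at most $3n_0d$ parameters. A class defined by $s$ inequalities of bounded degree in $p$ parameters has VC dimension $O(p\log(2s))$ (Goldberg & Jerrum, 1995). So $\mathcal U$ has VC dimension $O(b/\beta)$.

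The expected uniform deviation of $b$ samples over a class is $O(\sqrt{\mathrm{VC}/b})$ (Boucheron et al., 2005). Apply this to independent noisy copies of a block's keys, and average over the noise. For some $\delta_d\to0$, with probability $1-o(1)$,

$$\frac1b\sum_iP1_U(k_{j,i})\le\gamma(U)+\delta_d\qquad\text{for all }U\in\mathcal U. \tag{5}$$

*Regime II.* The relative VC inequality (Boucheron et al., 2005) gives, with probability $1-o(1)$,

$$\frac1b\sum_i1_H(k_{j,i})\le2\gamma(H)+O\Big(\frac db\log\Big(2+\frac bd\Big)\Big)\qquad\text{for all half-spaces }H. \tag{6}$$

Call a block typical if it satisfies (5) or (6), according to the regime.

### B.3 Extraction

**Lemma 5.** *Suppose a sequence of indices has recall at least $r$ and $\limsup R/\beta<rJ$. Then there is $\eta>0$ such that, for all large $d$, some set $A$ and probability measure $\nu=\varphi\gamma$ satisfy:*

- *(H1) $\varphi\le e^{J\beta}$.*
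- *(H2) $\gamma(A)\le e^{-\beta}/\eta$, and $P1_A\ge\eta$ holds $\nu$-almost everywhere.*
- *(H3) In Regime I with $\kappa>0$, $P\nu(U)\le(\gamma(U)+\delta_d)/\eta$ for all $U\in\mathcal U$.*
- *(H4) In Regime II, $\nu(H)\le e^{o(\beta)}(\gamma(H)+e^{-\kappa\beta})$ uniformly over half-spaces $H$.*

*Proof.* Fix a value of the shared randomness with recall at least $r$. Let $X$ be the needle and $\theta=(j^\star,W)$. Let $\varphi_\theta$ be the density of $X$ given $\theta$ with respect to $\gamma$. Since the keys are independent,

$$\mathbb E\log\varphi_\theta(X)=I(X;\theta)\le\frac1T\sum_{j,i}I(k_{j,i};W)\le R.$$

Choose $J'<J$ with $\limsup R/\beta<rJ'$. For some $\eta>0$ and all large $d$, Markov's inequality gives

$$\Pr\big(\varphi_\theta(X)>e^{J'\beta}\big)\le\frac{R+1}{J'\beta}\le r-4\eta.$$

Let $A_{j,w}$ be the set of queries for which block $j$ is read when $W=w$. Then $\sum_j\gamma(A_{j,w})\le m$. As $j^\star$ is independent of $W$, we get $\mathbb E\gamma(A_\theta)\le f$. The recall equals $\mathbb E\,P1_{A_\theta}(X)$, so $P1_{A_\theta}(X)\ge\eta$ with probability at least $r-\eta$.

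Let $\mathcal E$ be the event that block $j^\star$ is typical and

$$P1_{A_\theta}(X)\ge\eta,\qquad\gamma(A_\theta)\le f/\eta,\qquad\varphi_\theta(X)\le e^{J'\beta}.$$

Then $\Pr(\mathcal E)\ge2\eta-o(1)$. Pick $\theta$ with $\Pr(\mathcal E\mid\theta)\ge\eta$. Let $A=A_\theta$, and let $\nu$ be the law of $X$ given $\theta$ and $\mathcal E$.

Its density is at most $e^{J'\beta}/\eta$, which gives (H1). Property (H2) holds by construction. The position $i^\star$ is uniform given the keys and $\theta$. Hence $\eta\nu$ is dominated by a mixture of empirical measures of typical blocks, and (5) and (6) give (H3) and (H4). For $\kappa=0$, (H4) is trivial. □

The lower bound in Theorem 1 follows once we show that these properties force $J\ge J_0$. This is done in Propositions 7 and 8.

## C Entropy Contraction

Fix $\tau\in(t,1)$. Put $G(\mu)=\tau D(\mu)-D(P\mu)$, with $G(\mu)=\infty$ if $D(\mu)=\infty$. Then

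$$(\tau-t)D(\mu)\le G(\mu)\le D(\mu).$$

**Lemma 6 (Decomposition).** *If $D(\nu)<\infty$, there is a random probability measure $\mu$ with $\mathbb E\mu=\nu$ such that:*

*(a) $\mathbb E[G(\mu);F]\le\Pr(F)\,G(\mathbb E[\mu|F])$ for every event $F$ of positive probability;*

*(b) almost surely, $D(P\mu)\le t\tau D(\mu)+t(1-\tau)|\bar\mu|^2/2$.*

*Proof.* Expanding $G$ in differential entropies gives

$$G(\mu)=I_\mu(X;Y)+\tau\,\mathrm{KL}\Big(\mu\,\Big\|\,N\big(0,\tfrac{\tau}{\tau-t}I\big)\Big)+\text{const}.$$

So $G$ is weakly lower semicontinuous. The laws of random measures with mean $\nu$ form a weakly compact set, and hence one of them minimizes $\mathbb EG(\mu)$. Merging all the pieces in $F$ cannot lower this minimum, which proves (a).

Splitting pieces cannot lower it either. Take a bounded continuous $g$ and a small $s$, and split $\mu$ evenly into the two measures $(1\pm s(g-\mathbb E_\mu g))\mu$. This changes $G$ on average by

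$$\frac{s^2}2\Big(\tau\,\mathrm{Var}_\mu\,g(X)-\mathrm{Var}_\mu\,\mathbb E_\mu[g(X)|Y]\Big)+O(s^4).$$

Apply this for rational $s$ and a countable dense family of compactly supported $g$. It follows that, almost surely, the squared maximal correlation of $(X,Y)$ under $\mu$ is at most $\tau$.

Fix such a $\mu$. Centering it subtracts $|\bar\mu|^2/2$ from $D(\mu)$ and $t|\bar\mu|^2/2$ from $D(P\mu)$. So it suffices to prove (b) when $\bar\mu=0$.

Let $(\Gamma,\Gamma')$ be an independent pair of $\rho$-correlated standard Gaussian vectors. For $0<s<1$, put

$$X^s=\sqrt s\,X+\sqrt{1-s}\,\Gamma,\qquad Y^s=\sqrt s\,Y+\sqrt{1-s}\,\Gamma'.$$

The Gaussian pair has maximal correlation $\rho$. Two independent pairs taken together have the larger of their two maximal correlations (Witsenhausen, 1975). So $(X^s,Y^s)$ has squared maximal correlation at most $\tau$.

Moreover, $Y^s$ is obtained from $X^s$ through the channel $P$. Let $\psi$ be the density of $X^s$ with respect to $\gamma$. The identity $\nabla P\psi=\rho P\nabla\psi$ gives

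$$\nabla\log P\psi(Y^s)=\rho\,\mathbb E[\nabla\log\psi(X^s)\mid Y^s].$$

Also $\mathbb E\nabla\log\psi(X^s)=\mathbb EX^s=0$. Applying the correlation bound to each coordinate,

$$\mathbb E|\nabla\log P\psi(Y^s)|^2\le t\tau\,\mathbb E|\nabla\log\psi(X^s)|^2.$$

Integrate against $ds/(2s)$. By de Bruijn's identity, the result is $D(P\mu)\le t\tau D(\mu)$. □

Now draw $\mu$, then $X\sim\mu$, and then $Y$. The mutual informations

$$I_X=I(\mu;X)=\mathbb ED(\mu)-D(\nu),\qquad I_Y=I(\mu;Y)=\mathbb ED(P\mu)-D(P\nu)$$

are finite by (a). Taking $F$ to be the whole space in (a), and averaging (b), we obtain

$$\tau I_X\le I_Y,\qquad D(P\nu)\le t\tau D(\nu)+t\tau I_X+\tfrac12t(1-\tau)\,\mathbb E|\bar\mu|^2-I_Y. \tag{7}$$

*Proof of Theorem 3.* We may assume $D(\nu)<\infty$. Donsker–Varadhan with $g=\langle\bar\mu,\cdot\rangle$ gives $\mathbb E|\bar\mu|^2/2\le I_X+\Lambda(\nu)$. By (7),

$$D(P\nu)\le t\tau D(\nu)+t(1-\tau)\Lambda(\nu)+(t-\tau)I_X.$$

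Drop the last term, which is nonpositive, and let $\tau\downarrow t$. □

## D The Lower Bound in Regime I

**Proposition 7.** *In Regime I, (H1)–(H3) imply $J\ge J_0$.*

*Proof.* Suppose that $J<J_0$.

**Step 1: the query has a large likelihood ratio.** Let $L=\log P\varphi(Y)$. For $\varepsilon>0$,

$$\Pr\big(Y\in A,\ L<(1-\varepsilon)\beta\big)\le e^{(1-\varepsilon)\beta}\gamma(A)\to0.$$

By (H2), with probability $1-o(1)$ over $X$ we therefore have $\Pr(L\ge(1-\varepsilon)\beta\mid X)\ge\eta/2$. Lemma 4(i) shows that $L-\mathbb E[L|X]=O_P(\sqrt\beta)$. Hence

$$\Pr\big(P\varphi(Y)\ge e^{(1-\varepsilon)\beta}\big)\to1\qquad\text{for every }\varepsilon>0. \tag{8}$$

Thus $D(P\nu)\ge(1-o(1))\beta$, and the classical contraction gives $tJ\ge1$. Since $J<J_0$, the number $c_*=(tJ-1)/(1-t)$ lies in $[0,\kappa)$. Fix constants $c_*<\kappa_1<\kappa_2<\kappa$, and fix $\tau\in(t,1)$ with $t\tau J<1$.

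**Step 2: reduction to the means.** Take $\mu$ from Lemma 6 and call its law $\Pi$. Put $C=(J+1)/(\tau-t)$, $F=\{D(\mu)>C\beta\}$ and $p=\Pr(F)$. If $p>0$, then $\mathbb E[\mu|F]$ has density at most $e^{J\beta}/p$. Lemma 6(a) gives

$$p(J+1)\beta\le(\tau-t)\,\mathbb E[D(\mu);F]\le p\big(J\beta+\log(1/p)\big).$$

So $p\le e^{-\beta}$ and $\mathbb E[D(\mu);F]\to0$.

Define $a=\rho\bar\mu\,1_{F^c}$. Then $|a|^2\le2C\beta$ and $\mathbb E|a|^2=t\,\mathbb E|\bar\mu|^2-o(1)$. Outside $F$ we have $a=\mathbb E[Y|\mu]$. From (7),

$$D(P\nu)\le t\tau J\beta+(1-t)\big(\tfrac12\mathbb E|a|^2-I_Y\big)+o(1).$$

This contradicts Step 1 once we prove

$$I_Y\ge\tfrac12\mathbb E|a|^2-o(\beta). \tag{9}$$

Let $V$ be spanned by the top $\lfloor e^{\kappa_2\beta}\rfloor$ eigenvectors of $\mathbb Eaa^\top$. Decompose $a=a_1+a_2$ and $Y=Y_1+Y_2$ along $V$ and $V^\perp$. The trace of $\mathbb Eaa^\top$ is at most $2C\beta$, so

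$$\|\mathbb Ea_2a_2^\top\|_{\rm op}\le2C\beta e^{-\kappa_2\beta}. \tag{10}$$

**Step 3: the query cannot predict $a_2$.** We show that

$$\mathbb E\big|\mathbb E[a_2|Y]\big|^2=o(\beta). \tag{11}$$

Let $\mathcal Kg=\mathbb E[g(X)|Y]=P(g\varphi)/P\varphi$, an operator from $L^2(\nu)$ to $L^2(P\nu)$. Then $Q=\mathcal K^*\mathcal K$ is a positive semidefinite Markov operator that preserves $\nu$.

Consider kernels $k(\mu,x)\ge0$ with $\int k\,d\Pi\le1$ and $\int k\,d\nu\le1$. Applying $Q$ in the variable $x$ preserves both conditions. Call a sequence of such kernels *$c$-bounded* if

$$\iint(k-e^{c\beta})_+\,d\Pi\,d\nu\to0.$$

*Claim: if $k$ is $c$-bounded with $c\ge0$, then $Qk$ is $c'$-bounded for every $c'>t(c+J)-1$.*

Since $Q$ is an $L^1$ contraction, we may assume $k\le e^{c\beta}$. Write $c'=u-1+\varepsilon$ with $u>t(c+J)$ and $\varepsilon>0$. We have $\mathcal Kk\le e^{c'\beta}$ outside the two sets

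$$\{P(k\varphi)>e^{u\beta}\}\qquad\text{and}\qquad\{P\varphi<e^{(1-\varepsilon)\beta}\}.$$

Integrate $\mathcal Kk$ against $\Pi\otimes P\nu$. The first set contributes $o(1)$ by Lemma 4(ii), applied to $k\varphi\le e^{(c+J)\beta}$. The second contributes $o(1)$ by (8), since $\int\mathcal Kk\,d\Pi\le1$. Jensen's inequality for $\mathcal K^*$ completes the proof of the claim.

The map $c\mapsto t(c+J)-1$ is a contraction with fixed point $c_*<\kappa_1$. So for every fixed $c$, there is a fixed $n\ge1$ such that $Q^n$ sends $c$-bounded kernels to $\kappa_1$-bounded kernels.

Now take $k=d\mu/d\nu$ and a large constant $c$. Put

$$k_0=k\,1\{k\le e^{c\beta}\},\qquad g(x)=\int a_2\,k_0(\mu,x)\,d\Pi.$$

Since $\mathbb E\log k(\mu,X)=I_X\le C\beta+o(1)$, the truncation removes probability at most $C/c+o(1)$. Hence, with norms in $L^2(\nu)$,

$$\|\mathbb E[a_2|X]-g\|^2\le2C\beta\,\big(C/c+o(1)\big). \tag{12}$$

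Split $Q^nk_0=k_1+k_2$ with $k_1=\min\{Q^nk_0,e^{\kappa_1\beta}\}$, so that $\iint k_2\to0$. Cauchy–Schwarz and (10) give, for each $x$,

$$\Big|\int a_2k_1\,d\Pi\Big|^2\le2C\beta e^{-\kappa_2\beta}\int k_1^2\,d\Pi\le2C\beta e^{(\kappa_1-\kappa_2)\beta},$$

$$\Big|\int a_2k_2\,d\Pi\Big|^2\le2C\beta\int k_2\,d\Pi.$$

So $\|Q^ng\|^2=o(\beta)$, while $\|g\|^2\le2C\beta$. Hölder's inequality for the spectral measure of $Q$ yields

$$\|\mathcal Kg\|^2=\langle g,Qg\rangle\le\|Q^ng\|^{1/n}\|g\|^{2-1/n}=o(\beta).$$

Finally, $\mathbb E[a_2|Y]=\mathcal K\,\mathbb E[a_2|X]$. Combining this with (12) and letting $c\to\infty$ proves (11).

**Step 4: information inside $V$.** Write $e_v(y)=\exp(\langle v,y\rangle-|v|^2/2)$. Fix $s>1$ and put $n_1=\lceil e^{sC\beta}\rceil$. Define

$$\tilde e_v=\min\{e_v,n_1\},\qquad\mathcal Z(y)=\int\tilde e_{a_1}(y)\,d\Pi.$$

Applying Donsker–Varadhan to the law of $\mu$ given $Y_1$ gives

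$$I(\mu;Y_1)\ge\mathbb E\log\tilde e_{a_1}(Y)-\mathbb E\log\mathcal Z(Y). \tag{13}$$

Without truncation, the first term would equal $\mathbb E|a_1|^2/2$. On $F$ there is no truncation. Outside $F$, Donsker–Varadhan gives

$$s\,\mathbb E\big[(\log e_{a_1}(Y)-\log n_1)_+\mid\mu\big]\le D(P\mu)+\log\big(1+e^{s^2C\beta}n_1^{-s}\big)\le C\beta+\log2.$$

So the first term of (13) is at least $\mathbb E|a_1|^2/2-(C\beta+1)/s$.

For the second term we use an index-weighted random codebook, in the spirit of Li & El Gamal (2018). Fix $\varepsilon>0$. Draw independent copies $v_1,\dots,v_{n_1}$ of $a_1$, independent of $Y$, and set

$$U=\bigcup_{i\le n_1}\{y:\ e_{v_i}(y)\ge i\,e^{\varepsilon\beta}\}.$$

For large $d$ we have $n_1\le L_0$ because $\beta=o(\log d)$, and $\dim V\le n_0$ because $\kappa_2<\kappa$. So $U\in\mathcal U$. Markov's inequality gives $\gamma(U)\le e^{-\varepsilon\beta}(1+\log n_1)\to0$. By (H3), $P\nu(U)\to0$ uniformly over the draws.

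For fixed $y$, the events in the union are independent, and their probabilities sum to at least $e^{-\varepsilon\beta}\mathcal Z(y)-1$. So any $y$ with $\mathcal Z(y)\ge e^{2\varepsilon\beta}$ belongs to $U$ with probability at least $1/2$. It follows that $\Pr(\mathcal Z(Y)\ge e^{2\varepsilon\beta})\to0$.

Since $\mathcal Z\le n_1$, this gives $\mathbb E\log\mathcal Z(Y)\le2\varepsilon\beta+o(\beta)$. Letting $\varepsilon\to0$ and $s\to\infty$ in (13),

$$I(\mu;Y_1)\ge\tfrac12\mathbb E|a_1|^2-o(\beta). \tag{14}$$

**Step 5: information outside $V$.** The law of $Y_2$ given $Y_1$ has average relative entropy at most $D(P\nu)\le J\beta$. Apply Talagrand's inequality $W_2(\cdot,\gamma)^2\le2D(\cdot)$ conditionally on $Y_1$. It provides a standard Gaussian $\Gamma$ on $V^\perp$, generated from $Y$ and fresh randomness, that is independent of $Y_1$ and satisfies $\mathbb E|Y_2-\Gamma|^2\le2J\beta$. By (11) and Cauchy–Schwarz,

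$$\mathbb E\langle a_2,\Gamma\rangle=\mathbb E|a_2|^2-\mathbb E\big\langle\mathbb E[a_2|Y],\,Y_2-\Gamma\big\rangle=\mathbb E|a_2|^2-o(\beta).$$

Donsker–Varadhan now gives

$$I(\mu;\Gamma\mid Y_1)\ge\mathbb E\langle a_2,\Gamma\rangle-\tfrac12\mathbb E|a_2|^2=\tfrac12\mathbb E|a_2|^2-o(\beta).$$

By data processing, $I_Y\ge I(\mu;Y_1)+I(\mu;\Gamma\mid Y_1)$. Together with (14), this proves (9). □

## E The Lower Bound in Regime II

**Proposition 8.** *In Regime II, (H1), (H2) and (H4) imply $J\ge(1+(1-t)\kappa)/t=J_0$.*

*Proof.* Here $\kappa\le1/2$. Let $(X_s)_{0\le s\le1}$ have density $\varphi(X_1)$ with respect to Wiener measure. Let $\varphi_s$ be the density of $X_s$ with respect to $N(0,sI)$. Put

$$L_s=\log\varphi_s(X_s),\qquad v_s=\nabla\log\varphi_s(X_s).$$

This is the Föllmer process of $\nu$ (Lehec, 2013). Its drift $v_s$ is a martingale, and

$$\mathbb E[X_{s+u}-X_s\mid X_s]=uv_s,\qquad\frac{d}{ds}\mathbb EL_s=\tfrac12\mathbb E|v_s|^2.$$

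In particular $\mathbb EL_s$ is convex. The vector $X_s/\sqrt s$ is a copy of $X_1$ passed through the Gaussian channel with correlation $\sqrt s$.

**Step 1: making the likelihood ratios concentrate.** Let $\mathcal S$ be the set of rational multiples of $t$ in $(0,1)$. Along a subsequence, the tight family $(\mathbb E[L_s|X_1]/\beta)_{s\in\mathcal S}$ converges in law. Pick a point $h$ in the support of the limit.

Condition $X_1$ on this family lying in a neighborhood of $h$. Let the neighborhoods shrink slowly enough that the conditioning event has probability at least $\beta^{-1/2}$. By Lemma 4(i) and Chebyshev's inequality, $L_s/\beta\to h(s)$ in probability under the conditioned law.

The new log-density is at most $L_s+\log\beta$, and it falls below $L_s-z$ with probability at most $e^{-z}$. So it has the same limit after division by $\beta$. We replace $\nu$ by the conditioned law. The hypotheses persist, with $J+o(1)$ in (H1).

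Now $\mathbb EL_s/\beta\to h(s)$ as well. So $h$ extends to a convex function on $[0,1)$ with $0\le h(s)\le sJ$. By (H2), $\Pr(L_t\ge(1-\varepsilon)\beta)\ge\eta-o(1)$ for every $\varepsilon>0$, and thus $h(t)\ge1$.

Let $h'$ denote the left derivative. Put $\sigma=h'(t)$ and $\delta=t\sigma-h(t)\ge0$. Convexity gives $h(s)\ge\sigma s-\delta$, so

$$J\ge\sigma-\delta\ge\frac{1+(1-t)\delta}{t}.$$

It remains to show that $\delta\ge\kappa$. Suppose instead that $\delta<\kappa$.

**Step 2: one increment predicts a half-space for the next.** Take $s\in\mathcal S$ with $s<t$, and put $u=t-s$ and $X'=X_t-X_s$. The increment $X'$ has the law of $X_u$. The log-density of $(X_s,X')$ with respect to the product of its marginals is $L_t-L_s-\log\varphi_u(X')$. Divided by $\beta$, it converges in probability to

$$\iota=h(t)-h(s)-h(u)\le\delta<\kappa.$$

Let $\xi=\langle v_s/|v_s|,X'\rangle/\sqrt u$, using any fixed unit vector when $v_s=0$. Conditional Jensen gives

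$$\mathbb E\xi_+^2\ge u\,\mathbb E|v_s|^2\ge(2uh'(s)-o(1))\beta.$$

Under Wiener measure $\xi$ is standard normal, so $\Pr(\xi>z)\le e^{(J+o(1))\beta-z^2/2}$. Hence $\xi_+^2/\beta$ is uniformly integrable. For every $0<x<uh'(s)$, the event $\{\xi\ge\sqrt{2x\beta}\}$ therefore has probability bounded away from zero.

Given $X_s$, this event is a half-space in $X'$. Averaging (H4) over the Gaussian noise shows that $X'/\sqrt u$ also satisfies (H4). So under the product of the marginals, the event has probability at most $e^{o(\beta)}(e^{-x\beta}+e^{-\kappa\beta})$.

Changing measure gives $\iota\ge\min\{x,\kappa\}$. Since $0\le\iota<\kappa$, we conclude that

$$h(t)-h(s)-h(t-s)\ge(t-s)h'(s).$$

By left-continuity, this holds for all $s\in(0,t)$.

**Step 3: integration.** Integrate over $s$, using $\int_0^t(t-s)h'(s)\,ds=\int_0^th$. This gives

$$t\,h(t)\ge3\int_0^th\ge3\int_0^t(\sigma s-\delta)_+\,ds=\frac{3h(t)^2}{2\sigma}.$$

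Thus $\delta=t\sigma-h(t)\ge h(t)/2\ge1/2\ge\kappa$, a contradiction. □

Lemma 5 and Propositions 7 and 8 give $\liminf R^\star/\beta\ge rJ_0$. With Appendix A, this proves Theorem 1.

## F Tokenwise Indices

*Proof of Proposition 2.* Fix the shared randomness as in Lemma 5. Put $B=\beta+\log b$, and choose $0<x<1/t$ and $u\in(tx,1)$. Let $\varphi_{j,i}$ be the density of $k_{j,i}$ given its code, and put

$$g_{j,i}=P\big(\varphi_{j,i}1\{\varphi_{j,i}\le e^{xB}\}\big).$$

Consider the event that the needle $X$ is retrieved and $\varphi_{j^\star,i^\star}(X)\le e^{xB}$. Its probability equals

$$\frac1N\sum_j\mathbb E\int_{A_{j,W}}\frac1b\sum_ig_{j,i}\,d\gamma.$$

By Lemma 4(ii), capping each $g_{j,i}$ at $e^{uB}$ changes this by $o(1)$. At a fixed query, the capped terms are independent and have mean at most 1. Their average over $i$ therefore has variance at most $e^{uB}/b$. Cauchy–Schwarz bounds the probability by

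$$o(1)+f+\sqrt{fe^{uB}/b}=o(1)+f+e^{(u-1)B/2}\to0.$$

So $\varphi_{j^\star,i^\star}(X)>e^{xB}$ with probability at least $r-o(1)$. Hence

$$R\ge\mathbb E\log\varphi_{j^\star,i^\star}(X)\ge(r-o(1))\,xB-1.$$

Letting $x\uparrow1/t$ completes the proof. □
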